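# The Price of Unknown Variances in Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In best arm identification with bounded rewards, a learner can adapt to unknown variances at almost no cost (Lu, Tao and Zhang, 2021). We determine the worst-case cost of this adaptation in linear pure exploration, where a learner samples $n$ arms and must choose a nearly optimal vector from an arbitrary set of $K$ answers. The benchmark is the best correct algorithm tuned to the true variances. At constant confidence, and allowing a factor of two in accuracy and error probability, the overhead is
$$\Theta\big(\min\{(n\ln K)^{1/3},\ \sqrt n\}\big).$$
We also find its dependence on the confidence level. The upper bound is a black-box reduction that works for every answer set, including those whose optimal sample complexity has no known formula. The lower bound shows that unknown variances cost a factor $n^{1/3}$ even for comparing two groups of arms, and a factor $\min\{k,\sqrt n\}$ for selecting $k$ arms of large total mean. In particular, the characteristic time can underestimate the sample complexity polynomially in a problem with only two answers.

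## 1 Introduction

A learner has access to $n\ge2$ arms. An *instance* $\nu$ gives arm $i$ a reward distribution $\nu_i$ on $[-1,1]$, with unknown mean $\theta_i$ and unknown variance $\sigma_i^2$. The learner knows a set $Z\subset\mathbb R^n$ of $K\ge2$ *answers*. An answer $z$ is *$\epsilon$-optimal* if $\langle z,\theta\rangle\ge\max_{z'\in Z}\langle z',\theta\rangle-\epsilon$. An algorithm is *$(\epsilon,\delta)$-PAC* if, on every instance, it stops almost surely and returns an $\epsilon$-optimal answer with probability at least $1-\delta$. We write $T$ for its number of samples.

Best arm identification is the case $Z=\{e_1,\dots,e_n\}$. Other choices give top-$k$ selection, paths, matchings and stratified A/B tests. When all answers have the same coordinate sum, the reward ranges $[-1,1]$ and $[0,1]$ are interchangeable after rescaling $\epsilon$.

Lu, Tao and Zhang (2021) showed that, in best arm identification, each arm need only be charged for its own variance, even though the variances are unknown. We ask whether this is a general principle of pure exploration. For a vector $v\in[0,\infty)^n$, define
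$$T^\circ(v)=\inf_{\mathbb A\ (\epsilon,\delta)\text{-PAC}}\ \ \sup_{\nu:\ \sigma^2\le v}\mathbb E_\nu[T],$$
where vector inequalities are coordinatewise. This is the optimal cost for a learner who receives $v$ as a *hint*. That learner may be fully adaptive, but must remain correct if the hint is wrong. The *price of unknown variances* is
$$\mathrm{Price}(Z,\epsilon,\delta)=\inf_{\mathbb A\ (2\epsilon,2\delta)\text{-PAC}}\ \ \sup_\nu\ \frac{\mathbb E_\nu[T]}{T^\circ(\sigma^2(\nu))}.$$
Our reduction uses the factor-two relaxation. Our lower bounds hold in spite of it.

**Notation and standing assumptions.** The answer set defines a seminorm and a range parameter:
$$\|x\|=\max_{z,z'\in Z}\langle z-z',x\rangle,\qquad r_i=\|e_i\|,\qquad H=\frac1\epsilon\sum_{i=1}^n r_i .$$
Arms with $r_i=0$ are irrelevant and are discarded. We assume $\epsilon\le\min_i r_i/8$, so that $H\ge 8n$. For $Z\subset\{0,1\}^n$ this means $\epsilon\le1/8$. We assume $\delta\le0.01$ and put
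$$\ell=\ln\delta^{-1},\qquad \Lambda=\ln(K/\delta).$$
The letters $c,C$ denote positive universal constants.

### 1.1 Related Works

Dagum, Karp, Luby and Ross (2000) estimate one bounded mean optimally without knowing its variance. Lu, Tao and Zhang (2021) identify the best arm with
$$O\Big(\sum_{i=1}^n\Big(\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}\Big)(\ln\delta^{-1}+\ln\ln\Delta_i^{-1})\Big)\tag{1}$$
samples, where the $\Delta_i$ are the gaps. They prove a lower bound that matches (1) apart from the iterated logarithms, and they give a PAC algorithm with $\epsilon$ in place of the gaps. Jourdan, Degenne and Kaufmann (2023) treat Gaussian arms with unknown variances as $\delta\to0$. Zhou and Tian (2022) study top-$k$ selection with known heterogeneous variances and a per-arm accuracy requirement.

For general families of subsets and unit-variance Gaussian arms, Chen, Gupta, Li, Qiao and Wang (2017) match the change-of-measure lower bound up to $\ln K$ and logarithmic terms. They show that the factor $\ln K$ can be necessary. That obstacle needs many answers, whereas ours is present when $K=2$.

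The closest quantitative results concern adaptive Monte Carlo. For stratified sampling with $n$ strata and a fixed budget $T$, Carpentier and Munos (2012) obtain a minimax excess variance of order $n^{1/3}T^{-4/3}$ over the oracle allocation, up to logarithms. Borsos, Krause and Levy (2018) prove a related regret bound for importance sampling. These are additive guarantees for particular estimators. They do not bound the ratio of sample complexities when the oracle variance is small.

Comparing with an algorithm that is tuned to the instance but correct everywhere follows Chen and Li (2016). Their gap-entropy conjecture for Gaussian best arm identification was settled by Aronow, Kallus and Lopatto (2026) and by Yao, Zhao and Zhou (2026). We know of no earlier result that compares learning with and without variance information for arbitrary answer sets.

### 1.2 Our Results

Define
$$R(n,K,\delta)=1+\min\Big\{\Big(\frac{n\ln(K/\delta)}{\ln^2\delta^{-1}}\Big)^{1/3},\ \Big(\frac{n}{\ln\delta^{-1}}\Big)^{1/2}\Big\}.$$

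**Theorem 1.1.** *Consider the supremum of $\mathrm{Price}(Z,\epsilon,\delta)$ over all $\epsilon$ and all answer sets with $n$ arms and at most $K$ answers. It is $\Theta(R)$ whenever $\ln\delta^{-1}\le\sqrt n$. For every $\delta\le0.01$ it lies between $cR$ and $CR\ln n$. In particular, at $\delta=0.01$ it is*
$$\Theta\big(\min\{(n\ln K)^{1/3},\sqrt n\}\big).$$

The upper bound follows from a finer guarantee that holds on every instance.

**Theorem 1.2 (Restatement of Theorem 5.1).** *For every $Z$ and every integer $J\ge1$, the algorithm $\mathrm{FreezeSim}(J)$ is $(2\epsilon,2\delta)$-PAC. On an instance with $B=T^\circ(\sigma^2)$, its expected number of samples is*
$$O\big(n^{2/J}B+J(\ell H+D)\big),\qquad\text{where}\quad D=\min\big\{(nHB)^{1/2},\ (nH^2B\Lambda)^{1/3}\big\}.\tag{2}$$

Take $J=\lceil\ln n\rceil$, fix the instance and let $\epsilon\to0$. Then $B=O(\epsilon^{-2})$ and $H=\Theta(\epsilon^{-1})$ play the roles of the two terms in (1). The new term $D=O(\epsilon^{-4/3})$ is of lower order when $B=\Theta(\epsilon^{-2})$. At finite accuracy it can dominate both.

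**Example 1.** The task is to decide the sign of $\sum_i\theta_i$. About $n^{2/3}$ randomly placed arms are live. A live arm has its own random sign, which it returns with a small probability $p$. All other rewards are zero. At accuracy $\epsilon\asymp pn^{1/3}$, a learner with the variance hint needs $O(n^{2/3}/p)$ samples, including those spent checking the hint. A learner without it must find a constant fraction of the live arms, which takes $\Omega(n/p)$ samples. Appendix C gives the details.

The largest possible price already occurs in the aggregate top-$k$ problem of Zhou, Chen and Li (2014). Best arm identification is the case $k=1$.

**Theorem 1.3.** *Let $Z$ consist of the indicator vectors of all $k$-subsets, where $1\le k\le n/8$. For $\epsilon\le1/32$,*
$$c\min\{k,\sqrt n\}\le\mathrm{Price}(Z,\epsilon,0.01)\le C\min\{k\ln^2n,\sqrt n\}.$$

The obstacle also applies to exact identification. The characteristic time $T^*(\nu)$ (Garivier and Kaufmann, 2016) is the infimum of $\sum_iN_i$ over real vectors $N\ge0$ such that $\sum_iN_i\,\mathrm{KL}(\nu_i,\nu_i')\ge1$ for every instance $\nu'$ with a different best answer.

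**Theorem 1.4.** *Let $Z=\{\mathbf 0,\mathbf 1\}$, $n\ge2400$ and $\Delta=|\sum_i\theta_i|$. Suppose an algorithm returns the best answer with probability at least $0.99$ whenever $\Delta>0$. Then there are instances with arbitrarily small $\Delta>0$ on which*
$$\mathbb E_\nu[T]\ \ge\ c\,n^{1/3}\Big(\frac{(\sum_i\sigma_i)^2}{\Delta^2}+\frac n\Delta\Big)\ \ge\ \frac c8\,n^{1/3}\,T^*(\nu).$$

Negating the rewards of half the arms turns this problem into a comparison of two groups. Thus the two-group counterpart of (1) fails by a polynomial factor.

### 1.3 Organization and Proof Outline

Section 2 builds two subroutines. The first separates the arms whose variance can be estimated from the remaining *quiet* arms. The second tests whether the empirical means of the quiet arms are jointly accurate in $\|\cdot\|$. Section 3 proves two basic facts about $T^\circ$.

Our algorithm freezes the quiet arms at their empirical means and runs an optimal hinted algorithm on the resulting instance. The difficulty is to show that freezing becomes safe at a budget comparable to $T^\circ$, when we have no formula for $T^\circ$.

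Section 4 does this by using our own estimation noise as a prior on the mean vector. We encode each coordinate of the noise as a rare reward, without exceeding the true variances. A hinted algorithm sees few of these coordinates and still answers correctly. This is possible only if the whole noise vector is small.

Section 5 assembles the algorithm. Appendix C proves the lower bound, and Appendix D proves Theorems 1.3 and 1.4.

## 2 Variance Screening and Mean Estimation

A *half-difference* of arm $i$ is $Y=(X-X')/2$, where $X,X'$ are two fresh rewards. It is symmetric, lies in $[-1,1]$, and satisfies $\mathbb EY^2=\sigma_i^2/2$. Lu, Tao and Zhang also use paired differences in their variance test. Throughout, $M=(M_1,\dots,M_n)$ is a vector of positive integers. The proofs for this section are in Appendix B.

### 2.1 Variance Screening

Fix an integer $J\ge1$ and let $\rho=\lceil300\,n^{1/J}\rceil$.

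> **Algorithm 1: $\mathrm{VarScreen}(M)$**
> 1. For each arm $i$, let $U_i$ be the sum of the squares of $JM_i$ half-differences.
> 2. Let $Q=\{i:U_i<J\}$ be the set of quiet arms.
> 3. Set $u_i=0$ for $i\in Q$, and $u_i=2\lfloor U_i\rfloor/(\rho JM_i)$ otherwise.
> 4. Output $(Q,u)$.

Call a run *low* if $\sigma_i^2>2\rho^2u_i$ for some $i\notin Q$.

**Lemma 2.1.** *For every $M$, the following hold.*

(a) *With probability at least $0.99$, $u\le\sigma^2$.*

(b) *$\sum_{t\ge0}\Pr[\mathrm{VarScreen}(2^tM)\text{ is low}]\le0.01$.*

(c) *Let $S_i$ be a sum of $M_i$ further half-differences of arm $i$, and let $\zeta_i=S_i\mathbb 1\{i\in Q\}$. For a universal constant $C_0$ and every arm with $\sigma_i>0$,*
$$\mathbb E\Big[\Big(\frac{\zeta_i^2}{M_i\sigma_i^2}+|\zeta_i|\Big)e^{|\zeta_i|/2}\Big]\le C_0 .$$
*In particular, $\Pr[|\zeta_i|>y]\le C_0e^{-y/2}$ for all $i$ and all $y\ge1$.*

Part (c) averages over the screening, so it accounts for noisy arms that were declared quiet by mistake.

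### 2.2 Certified Mean Estimation

Let $a=\epsilon/150$. The next test is a moment version of the conditional Rademacher average (Koltchinskii, 2001).

> **Algorithm 2: $\mathrm{Certify}(Q,M)$**
> 1. For each $i\in Q$, draw half-differences $Y_{i1},\dots,Y_{iM_i}$.
> 2. With the expectation taken only over independent uniform signs $s_{ij}$, compute
> $$\Phi=\Big(\mathbb E_s\Big\|\sum_{i\in Q}\sum_{j\le M_i}\frac{s_{ij}Y_{ij}}{M_i}\,e_i\Big\|^\ell\Big)^{1/\ell}.$$
> 3. Accept if $\Phi\le a$.

For fixed $Q$ and $M$, define
$$\xi=\sum_{i\in Q}\sum_{j\le M_i}\frac{Y_{ij}}{M_i}\,e_i,\qquad b=\max_i\frac{r_i}{M_i}.$$
By symmetry, $\mathbb E\Phi^\ell=\mathbb E\|\xi\|^\ell$. Call $(Q,M)$ *safe* if $\mathbb E\Phi\le4a$. The *frozen vector* $\tilde\theta$ has coordinate $\theta_i$ for $i\notin Q$, and the mean of $M_i$ fresh rewards for $i\in Q$.

**Lemma 2.2.** *Fix $Q$ and $M$ with $b\le a/\ell$.*

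(a) *If $(Q,M)$ is safe, then $\Pr[\|\tilde\theta-\theta\|>\epsilon]\le\delta^2$.*

(b) *If $(Q,M)$ is not safe, then Certify accepts with probability at most $e^{-a/b}$.*

(c) *If $b\le a/120$ and $\Pr[\|\xi\|>a/120]\le15\delta$, then Certify accepts with probability at least $1-\delta$.*

## 3 Warm-Up: Learning with a Variance Hint

Even a hint that all variances vanish must be checked. The next lemma uses the rare-reward perturbation behind the terms $1/\Delta_i$ in the lower bound of Lu, Tao and Zhang.

**Lemma 3.1.** *Let $\epsilon'\le\min_ir_i/8$. When all rewards are zero, every $(\epsilon',\delta')$-PAC algorithm satisfies*
$$\mathbb E[T]\ge\frac{\sum_ir_i}{32\epsilon'}\ln\frac1{4\delta'}.$$
*In particular, $T^\circ(v)\ge\ell H/64$ for every $v$.*

**Proof.** Fix $i$ and let $p=4\epsilon'/r_i\le1/2$. For $s=\pm1$, modify arm $i$ so that it returns $s$ with probability $p$. The regrets of any answer on these two instances sum to $pr_i=4\epsilon'$, so no answer is $\epsilon'$-optimal on both.

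Hence, for some $s$, the event $F$ that the output is wrong for instance $s$ has probability at least $1/2$ under the zero instance. Let $N_i$ count the samples of arm $i$. By Markov's inequality, $\Pr_0[F,\ N_i\le4\mathbb E_0N_i]\ge1/4$. Since $1-p\ge e^{-2p}$,
$$\delta'\ge\mathbb E_0[\mathbb 1_F(1-p)^{N_i}]\ge\tfrac14e^{-8p\,\mathbb E_0N_i}.$$
Rearrange and sum over $i$. ∎

The lower bounds will need a fast hinted algorithm for sparse variance vectors.

**Lemma 3.2.** *Let $Z\subset\{0,1\}^n$, $I\subset[n]$, $p\in[0,1]$ and $\Lambda_I=\ell+\min\{\ln|Z|,|I|\}$. Then*
$$T^\circ(p\mathbf 1_I)\le C\Big(\frac{n\ell}\epsilon+\frac{|I|\Lambda_I}\epsilon+\frac{|I|^2p\Lambda_I}{\epsilon^2}\Big).$$

**Proof.** Let $\lambda=12\Lambda_I/a$. Put $N_i=\lceil\lambda+|I|p\lambda^2/\Lambda_I\rceil$ for $i\in I$, and $N_i=\lceil\ell/a\rceil$ otherwise. For $t=1,2,\dots$, run $\mathrm{Certify}([n],2^tN)$. At the first acceptance, draw $\tilde\theta$ and output a maximizer of $\langle z,\tilde\theta\rangle$.

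In round $t$ we have $b\le a/(2^t\ell)$. By Lemma 2.2(a,b), the error probability on any instance is at most $\delta^2+\sum_{t\ge1}\delta^{2^t}\le\delta$. The algorithm stops almost surely because $\mathbb E\|\xi\|^\ell\to0$ as $t\to\infty$.

Now suppose $\sigma^2\le p\mathbf 1_I$. Then $\xi$ is supported on $I$. Since $\cosh y\le1+y^2$ on $[-1,1]$, every $w\in Z-Z$ satisfies $\mathbb Ee^{\lambda\langle w,\xi\rangle}\le e^{\Lambda_I}$. These vectors have at most $\min\{|Z|^2,3^{|I|}\}\le e^{2\Lambda_I}$ distinct restrictions to $I$. Therefore $\mathbb Ee^{\lambda\|\xi\|}\le e^{3\Lambda_I}$.

Proposition A.4 gives $(\mathbb E\Phi^\ell)^{1/\ell}\le4\Lambda_I/\lambda=a/3$. Each round thus accepts with probability at least $1-3^{-\ell}\ge0.99$, and the expected cost is $O(\sum_iN_i)$. ∎

## 4 Quiet Arms Can Be Frozen

For each $v$, fix an $(\epsilon,\delta)$-PAC algorithm $\mathbb A_v$ whose expected cost is at most $2T^\circ(v)$ whenever $\sigma^2\le v$. The following theorem is the main step of the upper bound.

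**Theorem 4.1.** *There is a universal constant $C_1$ with the following property. Fix an instance, let $B=T^\circ(\sigma^2)$, and define $D$ by (2). Suppose that*
$$G\ge C_1(\ell H+D),\qquad M_i\ge\frac Gn,\qquad \frac{r_i}{M_i}\le\frac{\epsilon H}G\quad\text{for all }i.$$
*Run $\mathrm{VarScreen}(M)$ and then $\mathrm{Certify}(Q,M)$. Over the randomness of both procedures,*
$$\Pr[\|\xi\|>a/120]\le3\delta.\tag{3}$$

In the notation of Lemma 2.1(c), $\xi_i=\zeta_i/M_i$. These coordinates are independent and symmetric. In the proof we take $C_1$ as large as needed.

### 4.1 From Estimation Noise to a Random Instance

Let $\kappa=72000$, so that $\kappa a/120=4\epsilon$. Define
$$\vartheta_i=\kappa\xi_i\,\mathbb 1\{|\kappa\xi_i|\le1\}.$$
Since $H\ge8n$ and $B\ge\ell H/64\ge n/2$, we have $D\ge n^{4/3}$. Thus $M_i\ge C_1(\ell+n^{1/3})$, and Lemma 2.1(c) gives
$$\Pr[\vartheta\ne\kappa\xi]\le C_0\,n\exp\Big(-\frac{C_1(\ell+n^{1/3})}{2\kappa}\Big)\le\delta^2.\tag{4}$$

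For $\sigma_i>0$, let
$$p_i(y)=\min\{1,\ y^2/\sigma_i^2+|y|\}.$$
If $\sigma_i=0$, then $\vartheta_i=0$ and we set $p_i=0$.

Given $\vartheta$, construct an auxiliary instance. Arm $i$ returns $\vartheta_i/p_i(\vartheta_i)$ with probability $p_i(\vartheta_i)$, and returns zero otherwise. If $\vartheta_i=0$, it always returns zero. This arm has mean $\vartheta_i$. Its rewards lie in $[-1,1]$ because $p_i(\vartheta_i)\ge|\vartheta_i|$. Its variance is zero if $p_i(\vartheta_i)\in\{0,1\}$, and otherwise is at most $\vartheta_i^2/p_i(\vartheta_i)\le\sigma_i^2$.

Run $\mathbb A_{\sigma^2}$ on the auxiliary instance for at most $\tau=\lceil20B\rceil$ samples. Let $F$ be the event that it stops within this limit. By Markov's inequality,
$$\Pr[F\mid\vartheta]\ge0.9.\tag{5}$$

An arm becomes *exposed* when it first returns a nonzero reward. Let the *history* consist of the algorithm's random seed, its observations, and the values $\vartheta_i$ of the exposed arms. The likelihood of the observations factorizes over the arms. Hence, given the history, the unexposed coordinates are independent. An unexposed arm that has been sampled $N$ times has its prior law reweighted by $(1-p_i(y))^N$. This weight is even and nonincreasing in $|y|$, which has two consequences.

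* **(P1)** Given the history, the unexposed coordinates are independent and symmetric.
* **(P2)** For unexposed $i$ and nondecreasing $f$, the conditional expectation of $f(|\vartheta_i|)$ is at most its prior expectation.

Property (P2) holds because a nondecreasing function and a nonincreasing function of the same variable have nonpositive covariance.

### 4.2 The Exposed Part Is Small

Let $X$ equal $\vartheta$ on the arms exposed by the end of the run, and zero elsewhere.

**Lemma 4.2.** $\Pr[\|X\|>\epsilon]\le\delta^2$.

**Proof.** Arms with $\sigma_i=0$ contribute nothing. For the others,
$$p_i(\vartheta_i)\le\frac{\kappa^2n}G\Big(\frac{\zeta_i^2}{M_i\sigma_i^2}+|\zeta_i|\Big),\qquad r_i|\vartheta_i|\le\frac{\kappa\epsilon H}G|\zeta_i|.$$
For $\lambda>0$, put $\alpha=2\lambda\kappa\epsilon H/G$ and $\beta=C_0\kappa^2n/G$, and suppose $\alpha\le1$. For $y\ge0$ we have $e^{\alpha y}-1\le\alpha e^y$ and $\cosh(\alpha y)-1\le\alpha^2e^y$. Taking $y=|\zeta_i|/2$ and applying Lemma 2.1(c),
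$$\mathbb E\big[p_i(\vartheta_i)(e^{\lambda r_i|\vartheta_i|}-1)\big]\le\beta\alpha,\qquad \mathbb E\big[p_i(\vartheta_i)(\cosh(\lambda r_i\vartheta_i)-1)\big]\le\beta\alpha^2.$$
Both integrands are nondecreasing in $|\vartheta_i|$. By (P2), both bounds remain true given any history in which $i$ is unexposed.

Follow the exposed vector through the run. It changes only when an unexposed arm $i$ is sampled, and then with probability $p_i(\vartheta_i)$. So each sample multiplies $\exp(\lambda\sum_ir_i|X_i|)$ by a factor whose conditional mean is at most $1+\beta\alpha$. For $w\in Z-Z$ we have $|w_i|\le r_i$. By (P1), each sample multiplies $\exp(\lambda\langle w,X\rangle)$ by a factor whose conditional mean is at most $1+\beta\alpha^2$.

Since $\|X\|\le\sum_ir_i|X_i|$ and $|Z-Z|\le K^2$,
$$\Pr[\|X\|>\epsilon]\le e^{-\lambda\epsilon}\min\big\{e^{\tau\beta\alpha},\ K^2e^{\tau\beta\alpha^2}\big\}.\tag{6}$$

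*Case 1: $D=(nHB)^{1/2}$.* Take $\lambda=3\ell/\epsilon$. Then $\alpha=6\kappa\ell H/G\le1$ and $\tau\beta\alpha\le C\ell\,nHB/G^2\le\ell$. So (6) is at most $e^{-2\ell}=\delta^2$.

*Case 2: $D=(nH^2B\Lambda)^{1/3}$.* Here $D^2\le nHB$, so $D^3\ge D^2H\Lambda$ and $D\ge H\Lambda$. Take $\lambda=3\Lambda/\epsilon$. Then $\alpha=6\kappa\Lambda H/G\le1$ and $\tau\beta\alpha^2\le C\Lambda^2nH^2B/G^3\le\Lambda$. So (6) is at most $K^2e^{-2\Lambda}=\delta^2$. ∎

### 4.3 Proof of Theorem 4.1

Let $\vartheta'=2X-\vartheta$, which is $\vartheta$ with its unexposed coordinates negated. By (P1), $\vartheta$ and $\vartheta'$ have the same law given the final history. On $F$, let $\hat z$ be the output. The probability that $F$ occurs and $\hat z$ is not $\epsilon$-optimal for $\vartheta$ is at most $\delta$. The same is therefore true for $\vartheta'$.

If $\hat z$ is $\epsilon$-optimal for both vectors, then every $z\in Z$ satisfies
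$$-2\|X\|-\epsilon\ \le\ 2\langle z-\hat z,X\rangle-\langle z-\hat z,\vartheta'\rangle\ =\ \langle z-\hat z,\vartheta\rangle\ \le\ \epsilon .$$
This gives $\|\vartheta\|\le2\|X\|+2\epsilon$. By Lemma 4.2,
$$\Pr[F,\ \|\vartheta\|>4\epsilon]\le2\delta+\delta^2.$$
Combining this with (4) and (5),
$$\Pr[\|\xi\|>a/120]\le\frac{2\delta+\delta^2}{0.9}+\delta^2\le3\delta.\qquad∎$$

## 5 The Main Algorithm

> **Algorithm 3: $\mathrm{FreezeSim}(J)$**
>
> Set $G_0=18000\,\ell H$ and $M_i^0=\big\lceil G_0\big(1/n+r_i/\sum_jr_j\big)\big\rceil$. For $t=1,2,\dots$, using fresh samples:
> 1. Let $G_t=2^tG_0$ and $M^t=2^tM^0$.
> 2. Let $(Q,u)=\mathrm{VarScreen}(M^t)$.
> 3. If $\mathrm{Certify}(Q,M^t)$ rejects, or if $\rho^2T^\circ(u)>JG_t$, go to the next round.
> 4. For $i\in Q$, let $\tilde\theta_i$ be the mean of $M_i^t$ rewards of arm $i$.
> 5. Simulate $\mathbb A_u$ for at most $20T^\circ(u)$ queries. Answer a query to $i\in Q$ by $\tilde\theta_i$. Answer a query to $i\notin Q$ by the mean of $2\rho^2$ new rewards of arm $i$.
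> 6. If $\mathbb A_u$ stops, output its answer.

**Theorem 5.1.** *$\mathrm{FreezeSim}(J)$ is $(2\epsilon,2\delta)$-PAC, and its expected number of samples satisfies (2).*

In round $t$, the allocation satisfies
$$\sum_iM_i^t\le3G_t,\qquad M_i^t\ge\frac{G_t}n,\qquad\frac{r_i}{M_i^t}\le\frac{\epsilon H}{G_t}=\frac a{120\,\ell\,2^t}.\tag{7}$$

Call a round an *attempt* if it reaches Step 4. Given everything before Step 5, the simulation is a run of $\mathbb A_u$ on a valid instance whose mean is the frozen vector $\tilde\theta$. If the screening was not low, the variances of this instance are at most $u$. In that case the attempt produces an output with conditional probability at least $0.9$, by Markov's inequality.

### 5.1 Correctness

**Lemma 5.2.** *The probability of returning an answer that is not $2\epsilon$-optimal is at most $2\delta$.*

**Proof.** The algorithm outputs at most once, so the expected number of attempts whose screening is not low is at most $1/0.9$. By Lemma 2.1(b), the expected number of all attempts is at most $1/0.9+0.01\le1.13$.

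By Lemma 2.2(b) and (7), the probability of ever making an attempt with an unsafe pair $(Q,M^t)$ is at most $\sum_{t\ge1}\delta^{120\cdot2^t}\le\delta^2$.

In a safe attempt, $\|\tilde\theta-\theta\|>\epsilon$ has conditional probability at most $\delta^2$, by Lemma 2.2(a). The simulation returns an answer that is not $\epsilon$-optimal for $\tilde\theta$ with conditional probability at most $\delta$. This holds even if the hint $u$ is wrong. If neither event occurs, any output is $2\epsilon$-optimal for $\theta$. The total error probability is at most $\delta^2+1.13(\delta+\delta^2)\le2\delta$. ∎

### 5.2 Sample Complexity

**Lemma 5.3.** *Suppose (3) holds in every round with $G_t\ge G^\dagger$. Then $\mathbb E[T]=O(n^{2/J}B+J\ell H+JG^\dagger)$.*

**Proof.** By (7) and the test in Step 3, round $t$ always uses $O(JG_t)$ samples. Consider a round with $G_t\ge\max\{G^\dagger,\rho^2B/J\}$. If $u\le\sigma^2$, then $T^\circ(u)\le B$ by monotonicity, and the budget test passes. So the round can fail to produce an output only through one of the following events.

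| Event | Probability at most | Reason |
|---|---|---|
| $u\not\le\sigma^2$ | $0.01$ | Lemma 2.1(a) |
| The screening is low | $0.01$ | Lemma 2.1(b) |
| Given $Q$, the probability in (3) exceeds $15\delta$ | $0.2$ | (3) and Markov's inequality |
| That probability is at most $15\delta$, but Certify rejects | $0.01$ | Lemma 2.2(c) |
| The screening is not low, but the simulation is cut off | $0.1$ | Markov's inequality |

Each such round fails with probability at most $1/3$, independently of earlier rounds, while the cost bound doubles from round to round. Summing the geometric series gives
$$\mathbb E[T]=O\big(J\max\{G_0,\ G^\dagger,\ \rho^2B/J\}\big).\qquad∎$$

By Theorem 4.1 and (7), we may take $G^\dagger=C_1(\ell H+D)$. The expected cost is finite, so the algorithm stops almost surely. Together with Lemma 5.2, this proves Theorem 5.1.

**Proof of Theorem 1.1.** Lemma 3.1 gives $H\le64B/\ell$, so $\ell H+D=O(RB)$. By Theorem 5.1,
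$$\mathrm{Price}(Z,\epsilon,\delta)=O(n^{2/J}+JR).$$
If $\ell\le\sqrt n$, then $R\ge(n/\ell)^{1/3}\ge n^{1/6}$, and $J=12$ gives $O(R)$. For every $\delta$, the choice $J=\lceil\ln n\rceil$ gives $O(R\ln n)$. The lower bound is Theorem C.1. At $\delta=0.01$, the condition $\ell\le\sqrt n$ fails only for $n\le21$, where $\ln n$ is bounded. ∎

## 6 Conclusion and Future Works

Nearly free adaptation to variances does not extend from best arm identification to linear pure exploration. The worst-case price is polynomial in the number of arms, and a single reduction attains it.

Several questions remain. Our bounds differ by a factor of up to $\ln n$ when $\delta<e^{-\sqrt n}$. We do not know whether the factor-two relaxation can be removed for every answer set. The reduction has large constants and is not claimed to be computationally efficient. Finally, it would be valuable to describe the price of each individual answer set, as Theorem 1.3 does for top-$k$ selection up to logarithms.

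## A Concentration Inequalities

**Proposition A.1 (Chernoff and Bernstein).** *Let $U$ be a sum of independent $[0,1]$-valued variables, with $\mathbb EU=\mu$. Then*
$$\mathbb Ee^{-U}\le e^{-(1-1/e)\mu},\qquad\Pr[U\le\mu/2]\le e^{-\mu/8},\qquad\Pr[U\ge y]\le(e\mu/y)^y\quad(y>\mu).$$
*If $S$ is a sum of independent centered variables of absolute value at most $2$, with total variance at most $V$, then $\Pr[S\le-y]\le\exp(-y^2/(2V+4y/3))$ for $y>0$.*

**Proposition A.2 (Boucheron, Lugosi and Massart, 2000).** *Let $F\ge0$ be a function of independent variables. Suppose there are functions $F_j$, with $F_j$ not depending on the $j$-th variable, such that $0\le F-F_j\le1$ and $\sum_j(F-F_j)\le F$. Then $\mathbb Ee^{\lambda F}\le\exp((e^\lambda-1)\mathbb EF)$ for all real $\lambda$.*

**Proposition A.3 (Lévy; see Ledoux and Talagrand, 1991).** *Let $S_1,\dots,S_m$ be the partial sums of independent symmetric random vectors. For any seminorm and $y>0$, $\Pr[\max_j\|S_j\|>y]\le2\Pr[\|S_m\|>y]$.*

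**Proposition A.4.** *If $F\ge0$, $\lambda>0$ and $\mathbb Ee^{\lambda F}\le e^\gamma$, then $(\mathbb EF^\ell)^{1/\ell}\le(\gamma+\ell)/\lambda$.*

**Proof.** Use $\lambda F\le\gamma+(\lambda F-\gamma)_+$, the bound $y_+^\ell\le\ell^\ell e^y$, and Minkowski's inequality. ∎

## B Missing Proofs in Section 2

### B.1 Proof of Lemma 2.1

Let $\mu_i=\mathbb EU_i=JM_i\sigma_i^2/2$.

(a) If $u_i>\sigma_i^2$, then $U_i\ge\max\{J,\rho\mu_i\}$. By Proposition A.1, this has probability at most $(e/\rho)^J\le0.01/n$. Take a union bound over the arms.

(b) For $i\notin Q$ we have $\lfloor U_i\rfloor\ge U_i/2$. So $\sigma_i^2>2\rho^2u_i$ implies $\mu_i>\rho U_i\ge\rho J$. This event has probability at most $e^{-\mu_i/8}\mathbb 1\{\mu_i>\rho J\}$. The mean $\mu_i$ doubles with $t$, so the sum over all $t$ and $i$ is at most $2ne^{-\rho J/8}$. This is below $0.01$ because $\rho J\ge300(J+\ln n)$.

(c) Put $x=M_i\sigma_i^2$. Proposition A.1 gives
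$$\Pr[i\in Q]\le\min\{1,e^{J(1-0.31x)}\}\le e^{1-0.31x}.$$
On $[-1,1]$ we have $\cosh y\le1+0.55y^2$. By symmetry and independence, $\mathbb E\cosh S_i\le e^{0.28x}$. For all real $y$,
$$y^2e^{|y|/2}\le C(\cosh y-1),\qquad|y|e^{|y|/2}\le C\cosh y.$$
Since $(e^{0.28x}-1)/x\le e^{0.28x}$, it follows that
$$\mathbb E[(S_i^2/x+|S_i|)e^{|S_i|/2}]\le2Ce^{0.28x}.$$
The sum $S_i$ is independent of $Q$, so multiplying by $\Pr[i\in Q]$ proves the moment bound. Markov's inequality gives the tail bound. ∎

### B.2 Proof of Lemma 2.2

As a function of the array $y=(Y_{ij})$, the statistic $\Phi$ is a seminorm that is invariant under sign changes of the coordinates. Suppose the array has $m$ entries, and let $y^{(j)}$ be $y$ with its $j$-th entry set to zero.

Sign invariance and the triangle inequality give $0\le\Phi(y)-\Phi(y^{(j)})\le b$. Since $\sum_jy^{(j)}=(m-1)y$, the triangle inequality also gives $\sum_j(\Phi(y)-\Phi(y^{(j)}))\le\Phi(y)$. Proposition A.2 therefore applies to $\Phi/b$. With $\phi=\mathbb E\Phi$, it gives
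$$\mathbb Ee^{\Phi/b}\le e^{2\phi/b},\qquad\mathbb Ee^{-\Phi/b}\le e^{-\phi/(2b)}.\tag{8}$$

(a) By (8) and Proposition A.4,
$$(\mathbb E\|\xi\|^\ell)^{1/\ell}=(\mathbb E\Phi^\ell)^{1/\ell}\le2\phi+\ell b\le9a.$$
The difference of two independent copies of $\tilde\theta$ has the law of $2\xi$. By Jensen's inequality, $(\mathbb E\|\tilde\theta-\theta\|^\ell)^{1/\ell}\le18a\le e^{-2}\epsilon$. Markov's inequality gives the bound $e^{-2\ell}=\delta^2$.

(b) If $\phi>4a$, then (8) gives $\Pr[\Phi\le a]\le e^{(a-\phi/2)/b}\le e^{-a/b}$.

(c) We use the stopping-time argument of Hoffmann-Jørgensen (see Ledoux and Talagrand, 1991). Add the summands of $\xi$ one at a time. Record a *move* whenever the partial sum is more than $a/120$ away from its value at the previous move, starting from zero. Each move has size at most $a/120+b\le a/60$.

From any starting index, the probability of a further move is at most $30\delta$. To see this, apply Proposition A.3 to the full sum, reordered so that the remaining summands come first. Since $30\delta\le\delta^{1/4}$, independence gives $\Pr[\|\xi\|>ja/60]\le e^{-j\ell/4}$ for all integers $j\ge0$. Hence
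$$\mathbb E\Phi^\ell=\mathbb E\|\xi\|^\ell\le\Big(\frac a{60}\Big)^\ell\sum_{j\ge0}\big((j+1)e^{-j/4}\big)^\ell\le\Big(\frac{21a}{60}\Big)^\ell ,$$
because $\sum_{j\ge0}(j+1)e^{-j/4}<21$. As $21/60<1/e$, Markov's inequality gives $\Pr[\Phi>a]\le\delta$. ∎

## C The Lower Bound

**Theorem C.1.** *For all $n\ge2$, $K\ge2$ and $\delta\le0.01$, there is a set $Z\subset\{0,1\}^n$ with at most $K$ answers such that $\mathrm{Price}(Z,\epsilon,\delta)\ge cR(n,K,\delta)$ for all $\epsilon\le1/32$.*

### C.1 The Hard Instances

The construction is a rare-reward version of the gap-majority problem from query complexity. Fix $m\in[1,n]$ and $p\in(0,1]$. Each arm is independently *live* with probability $q=m/n$. A live arm receives an independent sign $s_i$. It returns $s_i$ with probability $p$ and zero otherwise. The other arms always return zero. If $I$ is the set of live arms, then $\sigma^2\le p\mathbf 1_I$.

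Write $\mathbb P_\eta$ for the law of the instance and the run when the signs have mean $\eta$. Let $L$ be the number of arms that return a nonzero reward during the run. As before, we call these arms exposed. An unexposed arm is live with conditional probability at most $q$. Each sample therefore exposes a new arm with conditional probability at most $qp$, and
$$\mathbb E_\eta[L]\le qp\,\mathbb E_\eta[T].\tag{9}$$

The parameter $\eta$ affects the likelihood of a transcript only through the signs of the exposed arms. By the chain rule, the divergence between transcript laws is
$$\mathrm{KL}(\mathbb P_\eta,\mathbb P_{\eta'})=\mathbb E_\eta[L]\cdot\mathrm{kl}\Big(\frac{1+\eta}2,\frac{1+\eta'}2\Big),\tag{10}$$
where $\mathrm{kl}$ is the binary relative entropy.

Finally, suppose $m\ge64\ell$ and let $\eta=4\sqrt{\ell/m}\le1/2$. Under $\mathbb P_\eta$, the sum of the live signs has mean $4\sqrt{m\ell}$ and variance at most $m$. Bernstein's inequality gives
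$$\mathbb P_\eta\Big[\sum_i\theta_i\le2p\sqrt{m\ell}\Big]\le\delta.\tag{11}$$
The mirrored statement holds under $\mathbb P_{-\eta}$.

### C.2 Proof of Theorem C.1

Suppose first that $n<512\ell$, so that $R=O(1)$. Take $Z=\{\mathbf 0,\mathbf 1\}$ and the zero instance. Lemma 3.1, applied with $(2\epsilon,2\delta)$, gives $\mathbb E[T]\ge cn\ell/\epsilon$. Lemma 3.2 gives $T^\circ(0)\le Cn\ell/\epsilon$. This proves the claim in this range.

Now let $n\ge512\ell$, and set
$$d=\min\{\lfloor\log_2K\rfloor,\lfloor\sqrt{n\ell}\rfloor\},\qquad g=\max\{d,\ell\},\qquad m=\Big(\frac{n^2\ell^2}g\Big)^{1/3},\qquad p=\frac{32\epsilon}{\sqrt{mg}}.$$
Then $\ell\le g\le m\le n$ and $p\le1$. Also $g\asymp\min\{\Lambda,\sqrt{n\ell}\}$, so $n/m=(ng/\ell^2)^{1/3}\asymp R$.

We will choose $Z$ with $|Z|\le K$ and $\ln|Z|\le g$ such that every $(2\epsilon,2\delta)$-PAC algorithm satisfies
$$\mathbb E_0[L]\ge m/80.\tag{12}$$

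*Case 1: $d\ge\ell$.* Split the arms into $d$ blocks, each of size at least $n/(2d)$. Let $Z$ consist of the indicators of all unions of blocks. Write $x(j)$ for the sum of $x$ over block $j$. Then
$$\|x\|=\sum_j|x(j)|,\qquad\max_z\langle z,x\rangle=\tfrac12\Big(\sum_ix_i+\|x\|\Big).$$
Under $\mathbb P_0$, the variable $\theta(j)/p$ has second moment $s\ge m/(2d)\ge1/2$ and fourth moment at most $s+3s^2\le5s^2$. By Hölder's inequality, its first absolute moment is at least $\sqrt{s/5}$. Thus $\mathbb E_0\|\theta\|\ge0.3\,p\sqrt{md}$.

Let $X$ be the exposed part of $\theta$. It is the posterior mean of $\theta$. During the run, each block sum of $X$ is a bounded martingale that moves by $\pm p$ at each exposure in that block. Hence $\sum_j\mathbb E_0X(j)^2=p^2\mathbb E_0[L]$, and the output $\hat z$ satisfies
$$\mathbb E_0\langle\hat z,\theta\rangle=\mathbb E_0\langle\hat z,X\rangle\le\tfrac12\mathbb E_0\|X\|\le\tfrac p2\sqrt{d\,\mathbb E_0[L]}.$$

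The optimal value has expectation $\frac12\mathbb E_0\|\theta\|$. On each instance, the expected regret is at most $2\epsilon+2\delta\|\theta\|$. Therefore
$$p\sqrt{d\,\mathbb E_0[L]}\ge(1-4\delta)\,\mathbb E_0\|\theta\|-4\epsilon\ge(0.288-0.125)\,p\sqrt{md},$$
which gives (12).

*Case 2: $d<\ell$.* Take $Z=\{\mathbf 0,\mathbf 1\}$. Here $g=\ell$ and $m=(n^2\ell)^{1/3}\ge64\ell$. Let $\eta=4\sqrt{\ell/m}$. Under $\mathbb P_0$, one of the two outputs has probability at least $1/2$. By symmetry we may suppose it is $\mathbf 0$.

Since $2p\sqrt{m\ell}=64\epsilon$, inequality (11) and the PAC guarantee give $\mathbb P_\eta[\hat z=\mathbf 0]\le3\delta$. We have $\mathrm{kl}(\frac12,\frac{1+\eta}2)=-\frac12\ln(1-\eta^2)\le\eta^2$. By (10) and data processing,
$$\eta^2\,\mathbb E_0[L]\ge\tfrac12\ln\frac1{3\delta}-\ln2\ge\frac\ell5.$$
This again gives (12).

*Comparison with the hinted learner.* By (9) and (12), $\mathbb E_0[T]\ge n/(80p)$. In Lemma 3.2 we have $\Lambda_I\le2g$, and also $\mathbb E|I|=m$ and $\mathbb E|I|^2\le2m^2$. Therefore
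$$\mathbb E_0\big[T^\circ(\sigma^2)\big]\le C\Big(\frac{n\ell}\epsilon+\frac{mg}\epsilon+\frac{m^2pg}{\epsilon^2}\Big)=O\Big(\frac mp\Big),$$
where we used $\epsilon=p\sqrt{mg}/32$, $n\ell=m\sqrt{mg}$ and $g\le m$. Some instance in the support of the prior must then satisfy $\mathbb E_\nu[T]\ge c\,(n/m)\,T^\circ(\sigma^2(\nu))$. ∎

## D Top-$k$ Selection and Exact Identification

### D.1 Proof of Theorem 1.3

*Upper bound.* The bound $C\sqrt n$ follows from Theorem 1.1. For the other bound, note that $H=n/\epsilon$ and, in round $t$,
$$\|\xi\|\le2k\max_i|\xi_i|\le\frac{2kn}{G_t}\max_i|\zeta_i|.$$
By Lemma 2.1(c), inequality (3) holds once $G_t\ge CkH\ln n$. Lemma 5.3 with $J=\lceil\ln n\rceil$ gives $\mathbb E[T]=O(B+kH\ln^2n)$. Finally, $H=O(B)$ by Lemma 3.1.

*Lower bound.* Use the prior of Appendix C.1 with all signs positive, $m=\min\{k,\lfloor\sqrt n\rfloor\}$ and $p=16\epsilon/m$. The expected optimal value is at least
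$$p\,\mathbb E\min\{|I|,m\}\ge p(m-\sqrt m/2)\ge pm/2.$$
An unexposed arm has posterior mean at most $qp$. So the expected value of the output is at most $p\,\mathbb E[L]+kqp\le p\,\mathbb E[L]+pm/8$.

The expected regret of a $(2\epsilon,0.02)$-PAC algorithm is at most $2\epsilon+0.02\,p\,\mathbb E|I|=(1/8+0.02)pm$. It follows that $\mathbb E[L]\ge m/5$. By (9), $\mathbb E[T]\ge nm/(80\epsilon)$.

On the other hand, Lemma 3.2 with $\Lambda_I\le\ell+|I|$ gives
$$\mathbb E\big[T^\circ(\sigma^2)\big]=O\Big(\frac n\epsilon+\frac{m^2}\epsilon+\frac{m^3p}{\epsilon^2}\Big)=O\Big(\frac n\epsilon\Big).$$
The ratio is therefore $\Omega(m)$ on some instance. ∎

### D.2 Proof of Theorem 1.4

Use the prior of Appendix C.1 with $\ell=\ln100$, $m=(n^2\ell)^{1/3}\ge64\ell$, $\eta=4\sqrt{\ell/m}$ and any $p\in(0,1)$. Call an instance *typical* if $|I|\le100m$ and $\Delta\ge2p\sqrt{m\ell}$. A typical instance has $0<\Delta\le np$ and
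$$\frac{(\sum_i\sigma_i)^2}{\Delta^2}+\frac n\Delta=O\big(n^{2/3}/p\big).$$

By (11) and Markov's inequality, under each of $\mathbb P_{\pm\eta}$ the instance is typical, with $\sum_i\theta_i$ of the corresponding sign, with probability at least $0.98$.

Let $\bar T$ be the largest expected cost of the algorithm on a typical instance. We may assume it is finite. Cut the algorithm off after $\lfloor100\bar T\rfloor$ samples. The truncated algorithm outputs $\mathbf 1$ with probability at least $0.96$ under $\mathbb P_\eta$, and with probability at most $0.04$ under $\mathbb P_{-\eta}$.

We have $\mathrm{kl}(\frac{1+\eta}2,\frac{1-\eta}2)\le3\eta^2$. Pinsker's inequality, (9) and (10) then give
$$1\le3\eta^2\cdot qp\cdot100\bar T=\frac{4800\,\ell p\bar T}n.$$
So $\bar T=\Omega(n/p)$. This proves the first inequality, and the gaps become arbitrarily small as $p\to0$.

For the second inequality, suppose by symmetry that $\sum_i\theta_i=\Delta$. Put
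$$N_i=\frac8\Delta+\frac{4\sigma_i\sum_j\sigma_j}{\Delta^2},\qquad\lambda_i=\frac2{\Delta N_i}\le\frac14 .$$
Let $\nu'$ have means $\theta'$ with $\sum_i\theta_i'\le0$, and let $f_i(x)=1+\lambda_i(x-\theta_i)$. The variational formula for relative entropy, together with $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, gives
$$\mathrm{KL}(\nu_i,\nu_i')\ge\mathbb E_{\nu_i}\ln f_i-\ln\mathbb E_{\nu_i'}f_i\ge\lambda_i(\theta_i-\theta_i')-\lambda_i^2\sigma_i^2.$$
Hence
$$\sum_iN_i\,\mathrm{KL}(\nu_i,\nu_i')\ge2-\frac4{\Delta^2}\sum_i\frac{\sigma_i^2}{N_i}\ge1.$$
It follows that $T^*(\nu)\le\sum_iN_i\le8\big((\sum_i\sigma_i)^2/\Delta^2+n/\Delta\big)$. ∎
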